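# A Sharp Worst-Case Exponent for Parameter-Free Sampled Fictitious Play on Deterministic Dynamic Programs with a Unique Optimal Path

Claude

*Autonomous unpublished manuscript*

Dolinskaya, Epelman, Şişikoğlu and Smith proved that parameter-free Sampled Fictitious Play (SFP) draws the optimal path of a deterministic dynamic program after finitely many iterations with probability one. We determine the worst-case waiting time up to a factor that depends only on the horizon. Consider staged networks with $S\ge4$ decision stages, at most $N\ge 2$ actions per node, no parallel arcs and a unique optimal path, and let $\mu=\lfloor(4S-10)/3\rfloor$. The waiting time has an exponential tail and mean at most $C^SN^{2\mu}$, whatever the costs and the number of nodes. On some network with $O(NS)$ nodes its mean is at least $c^SN^{2\mu}$. Here $c,C>0$ are absolute constants, so the exponent $2\mu\approx 8S/3$ is exact for each such horizon.

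*Key words*: Sampled Fictitious Play, Dynamic Programming, Shortest paths, Convergence rate

## 1. Introduction

A finite-horizon deterministic dynamic program (DP) with finitely many states and actions is a shortest path problem on a staged network. The parameter-free SFP algorithm of Dolinskaya et al. (2014) treats the nodes as players. In each iteration, every player samples one of its past replies and then replies optimally to the samples of the others. Exploration comes only from tie-breaking: a node off the sampled path is indifferent among its actions and chooses at random.

Let $X$ be the first iteration in which the optimal path is drawn. Theorem 1 of Dolinskaya et al. (2014) states that $\Pr(X<\infty)=1$. With $S$ decision stages and at most $N$ actions per node, the estimate behind it (their Corollary 2) is

$$\Pr(X>k)\le(1-q^\star)^{\lfloor(\log_2k)/(S-1)\rfloor},\qquad q^\star=2^{1-2^{S-1}}N^{-2^{S-2}}.$$

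This estimate is too weak to show that $\mathrm E X$ is finite. The bound it gives on the median is exponential in a power of $N$ and triply exponential in $S$. Those authors leave a tight convergence rate for future work.

For $S\ge4$, and for networks with a unique optimal path and no parallel arcs, we prove that

$$c^SN^{2\mu}\le\sup\mathrm E X\le C^SN^{2\mu},\qquad \mu=\mu(S)=S-2+\left\lfloor\frac{S-4}{3}\right\rfloor. \tag{1}$$

The constants $c$ and $C$ are absolute but far apart. Thus (1) gives the exact order in $N$ for every fixed $S\ge 4$, and it determines the logarithm of the worst-case mean up to $O(S)$.

### 1.1. Related Work and Contributions

Fictitious play is due to Brown (1951) and Robinson (1951). Monderer and Shapley (1996) proved its convergence in games of identical interests, and Lambert et al. (2005) introduced the sampled version for optimization. Epelman et al. (2011) obtained convergence to optimal DP policies for a variant with finite memory and deliberate sampling errors. Kiatsupaibul et al. (2024) proved almost sure discovery of pure equilibria for a related Monte Carlo procedure. The closest work is Dolinskaya et al. (2014), and we know of no better rate for their algorithm than the one displayed above.

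For fictitious play without sampling, Panageas et al. (2023) proved exponential lower bounds in two-player games of identical interests. Anagnostides et al. (2026) proved lower bounds that are doubly exponential in the number of players. Those constructions concern a different algorithm and are not used here.

Our upper bound starts from three observations of Dolinskaya et al. (2014). A node out of play replies optimally with probability at least $1/N$. A node in play replies optimally if all later nodes of the optimal path draw optimally. Doubling the time turns bounds on replies into bounds on frequencies. Combined directly, these facts square the probability bound at every stage. We avoid the squaring by showing that, if the replies of one node often bypass another, the bypassed node is often out of play and therefore explores.

Our lower bound starts from the familiar "combination lock," on which undirected exploration is slow (see Whitehead 1991, Koenig and Simmons 1996). The new ingredient is a first stage that keeps every third node of the lock in play with probability $1-O(1/N)$, which suppresses its exploration. We also derive bounds on the long-run frequency of the optimal path and on the time until the incumbent solution is optimal.

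## 2. Parameter-Free Sampled Fictitious Play: An Upper Bound

### 2.1. Notation and problem definition

A network has stages $1,\dots,S+1$, and every arc joins a stage to the next one. The first and last stages contain one node each. Every nonterminal node $i$ has a set $\mathcal A_i$ of between $1$ and $N$ outgoing arcs, with arbitrary real costs. Throughout, $S\ge4$ and $N\ge2$.

We call the network *admissible* if it has no parallel arcs and has a unique minimum-cost path from the first stage to the last. This is the setting in which Dolinskaya et al. (2014) carry out their proof. Write the optimal path as $p_1,\dots,p_{S+1}$, let $a_s=(p_s,p_{s+1})$, and let $d(b,t)$ be its cost between $p_b$ and $p_t$. Every other path from $p_b$ to $p_t$ costs strictly more than $d(b,t)$.

### 2.2. The Algorithm

At the start of iteration $k$, each nonterminal node $i$ has a history $H_i^k$ consisting of $k$ arcs.

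*Step 0.* Each $H_i^1$ consists of one uniformly chosen arc of $\mathcal A_i$.

*Step 1.* Each node draws a uniformly chosen entry of its history. The *route* of an arc is the path that begins with that arc and then follows the drawn arcs to $p_{S+1}$. The nodes on the drawn path from $p_1$ are *in play*.

*Step 2.* A node in play replies with one of its arcs whose route is cheapest, breaking ties uniformly. Any other node replies with a uniformly chosen arc.

*Step 3.* The replies are appended to the histories, and the next iteration begins at Step 1.

All random choices are independent. We may suppose that the uniform arcs $U_i^0,U_i^1,\dots$ used by node $i$ at initialization and when out of play are sampled in advance, as are the positions drawn in Step 1.

Let $\Pr_k$ denote probability conditional on everything before iteration $k$. For an arc or a set of arcs $B$ in $\mathcal A_i$, let $f_i^k(B)$ be its frequency in $H_i^k$, and let $r_i^k(B)$ be the $\Pr_k$-probability that the reply of $i$ lies in $B$. Along the optimal path, write

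$$x_s(k)=f_{p_s}^k(a_s),\quad r_s(k)=r^k_{p_s}(a_s),\quad \rho_s(k)=\Pr\nolimits_k(p_s\text{ is in play}),\quad\eta_s(k)=1-\rho_s(k).$$

Since $x_S\equiv1$, the optimal path is drawn in iteration $k$ with conditional probability

$$q(k)=\prod_{s=1}^{S-1}x_s(k).$$

We often use the fact that $kx_s(k)$ is nondecreasing in $k$. We also need a standard concentration estimate (compare Freedman 1973).

**LEMMA 1.** *Let $I_1,I_2,\dots$ be adapted indicators whose conditional means given the past are $\pi_1,\pi_2,\dots$, and let $R>0$. Each of the following holds simultaneously for all $k$ with probability at least $1-e^{-R}$:*

$$\sum_{j<k}I_j\ge\frac12\sum_{j<k}\pi_j-R,\qquad\qquad\sum_{j<k}I_j\le2\sum_{j<k}\pi_j+R.$$

*Proof.* We have $1-(1-e^{-1})\pi\le e^{-\pi/2}$ and $1+(e-1)\pi\le e^{2\pi}$. Hence $\exp\sum_{j<k}(\pi_j/2-I_j)$ and $\exp\sum_{j<k}(I_j-2\pi_j)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each ever exceeds $e^R$ with probability at most $e^{-R}$. □

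### 2.3. Algorithm Analysis: The Probability of Drawing the Optimal Path

Fix $1\le b<t\le S$ and an iteration $j$. Let $V_t$ be the cost of the drawn path from $p_t$. A *bypass* is the route of an arc of $p_b$ that avoids all of $p_{b+1},\dots,p_t$ and costs at most $d(b,t)+V_t$. Define

$$g_{b,t}(j)=\Pr\nolimits_j(\text{a bypass exists}),$$

$$\varepsilon_{b,t}(j,a)=\Pr\nolimits_j(p_b\text{ is in play, replies with }a,\text{ and the route of }a\text{ avoids }p_t).$$

Uniqueness of the optimal path gives $g_{b,S}=0$.

**LEMMA 2.** *For all $b<t\le S$ and all $j$,*

$$r_b(j)\ge\frac{\eta_b(j)}N+\rho_b(j)\bigl(1-g_{b,t}(j)\bigr)\prod_{b<l<t}x_l(j), \tag{2}$$

$$\sum_a\varepsilon_{b,t}(j,a)\ge\tfrac12\rho_b(j)g_{b,t}(j). \tag{3}$$

*Proof.* Whether $p_b$ is in play depends only on draws before stage $b$. Whether a bypass exists depends only on draws after stage $b$ at nodes other than $p_{b+1},\dots,p_{t-1}$. These two events and the draws at $p_{b+1},\dots,p_{t-1}$ are therefore independent under $\Pr_j$.

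Suppose that $p_b$ is in play, no bypass exists, and $p_l$ draws $a_l$ for all $b<l<t$. The route of $a_b$ costs $d(b,t)+V_t$. Another route that meets one of $p_{b+1},\dots,p_t$ reaches $p_t$ by a nonoptimal path, so it costs more. A route that avoids these nodes also costs more, since it is not a bypass. Thus $p_b$ replies with $a_b$. Adding the out-of-play contribution proves (2).

Now suppose that $p_b$ is in play and a bypass exists. A route through $p_t$ costs at least $d(b,t)+V_t$, with equality possible only for $a_b$. So at most one cheapest route passes through $p_t$, and if one does, the bypass is cheapest too. Uniform tie-breaking gives (3). □

Fix $R\ge1$. Let $\mathcal G$ be the event that

$$kf_i^k(B)\ge\frac12\sum_{j<k}r_i^j(B)-R\quad\text{for all }k \tag{4}$$

for each of the following pairs $(i,B)$:

- $i=p_s$ with $s\le S$, and $B$ is a single arc of $p_s$;
- $i$ is a successor of $p_b$ with $b\le S-2$, and $B$ is the set of arcs of $i$ that do not end at $p_{b+2}$.

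There are at most $2SN$ such pairs, so $\Pr(\mathcal G)\ge1-2SNe^{-R}$. Lemmas 3–5 are deterministic statements on $\mathcal G$. By (2) and (4),

$$kx_s(k)\ge\frac1{2N}\sum_{j<k}\eta_s(j)-R. \tag{5}$$

The next lemma shows that replies avoiding $p_t$ force $p_t$ out of play, however the frequencies vary over time.

**LEMMA 3.** *Let $\emptyset\ne B\subseteq\mathcal A_{p_b}$ and $F=\sum_{j<k}\sum_{a\in B}\varepsilon_{b,t}(j,a)$. On $\mathcal G$,*

$$\sum_{j<k}\eta_t(j)\ge\frac Fk\left(\frac F{4|B|}-R-\frac14\right).$$

*Proof.* We drop the subscripts of $\varepsilon$. Let $e(j,a)$ be the $\Pr_j$-probability that the route of $a$ avoids $p_t$. Independence gives $\varepsilon(j,a)\le\rho_b(j)e(j,a)$ and

$$\eta_t(j)\ge\rho_b(j)\sum_af^j_{p_b}(a)e(j,a)\ge\sum_{a\in B}f_{p_b}^j(a)\varepsilon(j,a). \tag{6}$$

Put $F_j(a)=\sum_{i<j}\varepsilon(i,a)$. For $j<k$, (4) gives $kf_{p_b}^j(a)\ge F_j(a)/2-R$. Also

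$$2\sum_{j<k}F_j(a)\varepsilon(j,a)=F_k(a)^2-\sum_{j<k}\varepsilon(j,a)^2\ge F_k(a)^2-F_k(a).$$

Summing (6) therefore yields

$$k\sum_{j<k}\eta_t(j)\ge\frac14\sum_{a\in B}F_k(a)^2-\frac F4-RF.$$

The Cauchy–Schwarz inequality completes the proof. □

Set $\alpha=10^{-4}$ and $k_1=(2/\alpha)^SN^\mu R$. Since $\mu\ge2$, every $k\ge k_1$ satisfies

$$1\le R\le(\alpha/2)^SN^{-\mu}k\le10^{-17}k/N^2. \tag{7}$$

We use (7) to absorb additive errors. Call stage $s$ *weak at $k$* if $x_s(k)<\alpha/N$. If $s$ is weak at $k\ge k_1$, then (5) gives

$$\sum_{j<k}\eta_s(j)\le3\alpha k. \tag{8}$$

**LEMMA 4.** *On $\mathcal G$, let $k\ge k_1$ be a power of two and let $b$ be weak at $k$. Then $b\le S-3$, and neither $b+1$ nor $b+2$ is weak at $k$.*

*Proof.* We have $x_S=1$. Taking $t=S$ in (2) gives $r_{S-1}\ge1/N$, so $S-1$ is not weak, by (4). Hence $b\le S-2$.

For $k/8\le j\le k$ we have $x_b(j)\le8\alpha/N\le4\alpha$. Since there are no parallel arcs, $\eta_{b+1}\ge1-\eta_b-x_b$. With (8), this gives $\sum_{k/8\le j<k/4}\eta_{b+1}(j)\ge k/10$. By (5),

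$$x_{b+1}(j)\ge\frac1{25N}\qquad(k/4\le j\le k).$$

In particular, $b+1$ is not weak.

Insert this bound into (2) with $t=b+2$, and use (4) and the weakness of $b$:

$$\sum_{k/4\le j<k}\rho_b(j)\bigl(1-g_{b,b+2}(j)\bigr)\le50N\left(\frac{\alpha k}N+R\right)\le51\alpha k.$$

Together with (8), this implies

$$\sum_{k/4\le j<k/2}\rho_b(j)g_{b,b+2}(j)\ge\frac k4-54\alpha k\ge\frac k5.$$

Since $g_{S-2,S}=0$, we conclude that $b\le S-3$. By (3), we also have $\sum_{j<k/2}\sum_a\varepsilon_{b,b+2}(j,a)\ge k/10$.

Exactly one node of stage $b+1$ is in play in each iteration. So at most one node $u$ of that stage satisfies $\sum_{j<k/2}\Pr_j(u\text{ is in play})>k/4$. Let $B_0$ consist of the arc from $p_b$ to that node, if there is such an arc. Let $B_1$ consist of the other arcs $(p_b,u)$ for which $u$ has an arc not ending at $p_{b+2}$. Outside $B_0\cup B_1$, the quantity $\varepsilon_{b,b+2}$ vanishes. Hence

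$$\sum_{j<k/2}\sum_{a\in B}\varepsilon_{b,b+2}(j,a)\ge k/20\quad\text{for }B=B_0\text{ or for }B=B_1.$$

In the first case $|B_0|=1$, and Lemma 3 gives $\sum_{j<k}\eta_{b+2}(j)\ge k/2000$.

In the second case, let $k/2\le j<k$. By (4), $f^j_{p_b}(B_1)\ge1/40-NR/k\ge1/50$. Let $a=(p_b,u)\in B_1$. At most one arc of $u$ ends at $p_{b+2}$, so an out-of-play reply of $u$ avoids $p_{b+2}$ with probability at least $1/2$. Applying (4) to $u$ gives

$$e(j,a)\ge\frac1k\left(\frac14\Bigl(\frac k4-1\Bigr)-R\right)\ge\frac1{20}.$$

The first inequality of (6), together with (8), now yields

$$\sum_{j<k}\eta_{b+2}(j)\ge\frac{k/2-3\alpha k}{1000}\ge\frac k{2500}.$$

In both cases the sum exceeds $3\alpha k$. By (8), $b+2$ is not weak. □

For $b\le S-3$ and $b<t\le S$, define

$$w(b,t)=t-b-1+\left\lfloor\frac{\min\{t-1,S-3\}-b}3\right\rfloor.$$

This integer is nondecreasing in $t$ and lies between $0$ and $\mu$. We next show that every weak stage begins a block of stages whose product of frequencies can be bounded without reference to later stages.

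**LEMMA 5.** *On $\mathcal G$, let $k\ge2^Sk_1$ be a power of two and let $b$ be weak at $k$. There is an $m$ with $b<m\le S$ such that*

$$\prod_{b\le l<m}x_l(k)\ge(\alpha/2)^{2(m-b)}N^{-\max\{1,\,2w(b,m)\}}.$$

*Proof.* Let $t(j)$ be the least $t>b$ with $g_{b,t}(j)\le1/2$. It exists because $g_{b,S}=0$. For a power of two $K\ge k_1$, let $m(K)$ be an integer median of $t(j)$ over $K/2\le j<K$. Thus each of the inequalities $t(j)\ge m(K)$ and $t(j)\le m(K)$ holds for at least $K/4$ of these $j$.

*Step 1: if $b$ is weak at $K$, then*

$$\prod_{b<l<t}x_l(K)\ge\alpha^{t-b-1}N^{-w(b,t)}\qquad(b<t\le m(K)). \tag{9}$$

Let $b<l<m(K)$. Then $g_{b,l}(j)>1/2$ for at least $K/4$ values of $j<K$. By (3) and (8),

$$\sum_{j<K}\sum_a\varepsilon_{b,l}(j,a)\ge\frac14\left(\frac K4-3\alpha K\right)\ge\frac K{17}.$$

Lemma 3 with $B=\mathcal A_{p_b}$ gives $\sum_{j<K}\eta_l(j)\ge K/(1200N)$, and then (5) gives $x_l(K)\ge\alpha/N^2$. By Lemma 4, at most $\lfloor(\min\{t-1,S-3\}-b)/3\rfloor$ of the stages strictly between $b$ and $t$ are weak. The others have $x_l(K)\ge\alpha/N$. This proves (9).

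*Step 2: if $K\ge2k_1$, $b$ is weak at both $K/2$ and $K$, and $m'=m(K)\le m(K/2)$, then*

$$x_b(K)\ge(\alpha/2)^{m'-b}N^{-w(b,m')}. \tag{10}$$

Put $W=(\alpha/2)^{m'-b-1}N^{-w(b,m')}$. For $K/2\le j<K$ we have $x_l(j)\ge x_l(K/2)/2$. So (9) at time $K/2$ gives $\prod_{b<l<m'}x_l(j)\ge W$. Whenever $t(j)\le m'$, inequality (2) with $t=t(j)$ then gives $r_b(j)\ge\rho_b(j)W/2$. By (4), (8) and (7),

$$x_b(K)\ge\frac14\left(\frac14-3\alpha\right)W-\frac RK\ge\frac W{20}.$$

This proves (10).

*Step 3: going back in time.* Put $m=m(k)$. Let $i\ge0$ be the least integer such that either $b$ is not weak at $k/2^{i+1}$, or $m(k/2^i)\le m(k/2^{i+1})$. Until this happens, the integers $m(k),m(k/2),\dots$ strictly decrease while staying above $b$. So $i$ exists, and with $m'=m(k/2^i)$ we have $i\le m-m'\le m-b-1$. In particular, all the times involved are at least $k_1$.

If $b$ is not weak at $k/2^{i+1}$, then $x_b(k)\ge2^{-i-1}\alpha/N$. Otherwise Step 2 applies at $K=k/2^i$, and $x_b(k)\ge2^{-i}(\alpha/2)^{m'-b}N^{-w(b,m')}$. In either case

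$$x_b(k)\ge(\alpha/2)^{m-b}N^{-\max\{1,\,w(b,m)\}}.$$

Multiplying by (9) with $K=k$ and $t=m$ proves the lemma. □

**PROPOSITION 1.** *For every admissible network and every $R\ge1$, with probability at least $1-2SNe^{-R}$,*

$$q(k)\ge10^{-9S}N^{-2\mu}\quad\text{for all }k\ge10^{5S}N^\mu R.$$

*Proof.* Work on $\mathcal G$, and first let $k\ge2^Sk_1$ be a power of two. Partition $\{1,\dots,S-1\}$ into blocks from left to right. If the first unused stage $b$ is not weak, take the block $\{b\}$. Otherwise take the block $\{b,\dots,m-1\}$ of Lemma 5. Then

$$q(k)\ge(\alpha/2)^{2S}N^{-E},$$

where a singleton contributes $1$ to $E$ and a longer block contributes $2w(b,m)$.

If all blocks are singletons, then $E=S-1\le2\mu$. Otherwise, consider the integer intervals $(b,\min\{m-1,S-3\}]$ of the longer blocks. They are disjoint subsets of $\{2,\dots,S-3\}$, so the floor terms in the numbers $w(b,m)$ sum to at most $\lfloor(S-4)/3\rfloor$. Apart from these terms, each block contributes at most twice its length, and a longer block contributes two less than that. Hence

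$$E\le2(S-1)-2+2\lfloor(S-4)/3\rfloor=2\mu.$$

For arbitrary $k\ge2^{S+1}k_1$, comparison with the largest power of two not exceeding $k$ loses at most a factor $2^S$. Finally, $\alpha^2/8\ge10^{-9}$ and $2^{S+1}k_1\le10^{5S}N^\mu R$. □

## 3. A Worst-Case Network

In this section $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute; in particular, they do not depend on $S$ or $k$.

### 3.1. Construction

Let $\gamma=\lfloor(S-4)/3\rfloor$, and call the stages $1,4,\dots,3\gamma+1$ *gates*. They divide $\{1,\dots,S-1\}$ into *segments*, each beginning with a gate. The last segment has three to five stages, and the others have three. Let $L$ be the largest integer with $2000\cdot2^L\le N$. The network $G(S,N)$ has four parts.

1. **Optimal path.** The arcs $a_1,\dots,a_S$ cost $0$.
2. **Side nodes.** Each stage $3\le s\le S$ contains nodes $v_{s,1},\dots,v_{s,N-1}$. Each has a single arc, of cost $0$. This arc ends at $p_{s+1}$ if $s+1$ is a gate or $s=S$, and at $v_{s+1,1}$ otherwise. For $2\le s\le S-1$, the node $p_s$ has an arc to every side node of stage $s+1$. These *side arcs* cost $1$ if $s$ is a gate and $2^{S-s}$ otherwise.
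3. **Exit chain.** The chain $z_3\to\dots\to z_S\to p_{S+1}$ has arcs of cost $0$.
4. **Lottery nodes.** For $h=0,\dots,L$, stage 2 contains $1000\cdot2^h$ nodes of *level* $h$, each reached from $p_1$ at cost $0$. A node of level $h$ has an *exit arc* to $z_3$, of cost $1/(h+2)$. It also has arcs of cost $1$ to $2^h-1$ distinct side nodes of stage 3.

The out-degree of $p_1$ lies between $N/4$ and $N$. Every path from $p_1$ to $p_{S+1}$ other than $p_1,\dots,p_{S+1}$ has positive cost. So the network is admissible, and it has $O(NS)$ nodes.

The lottery nodes ensure that $p_1$ always sees some route of cost at most $1/2$. As we show below, the drawn path nevertheless seldom takes the exit chain, so the gates stay in play.

### 3.2. Analysis of the Network

For a lottery node $u$, let $y_u(k)$ be the frequency of $(p_1,u)$ and $e_u(k)$ the frequency of its exit arc. Put

$$\zeta(k)=\sum_uy_u(k)e_u(k),\qquad Q(k)=\prod_{s=2}^{S-1}x_s(k).$$

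Thus $\zeta(k)$ is the conditional probability that the drawn path uses the exit chain.

**LEMMA 6.** *In every iteration $r_1=Q$. If $t$ is a gate and $s\ne t$ lies in its segment, then*

$$r_s\le\frac1N+x_t,\qquad r_t\le\frac{\eta_t}N+x_{t+1}x_{t+2}.$$

*If also $t>1$, then $\eta_t\le\zeta+x_{t-3}$.*

*Proof.* The route of $a_1$ costs $0$ if $p_2,\dots,p_{S-1}$ all draw optimally, and at least $1$ otherwise. A route through level $0$ always costs $1/2$. Hence $r_1=Q\le x_2x_3$.

The node $p_s$ can be in play only if $p_t$ draws $a_t$. This gives the bound on $r_s$.

Let $t>1$. The route of a side arc of $p_t$ costs at most

$$1+\sum_{l=t+3}^{S-1}2^{S-l}<2^{S-t-2}.$$

If $p_{t+1}$ or $p_{t+2}$ draws a side arc, the route of $a_t$ costs at least $2^{S-t-2}$. This gives the bound on $r_t$.

Finally, a drawn path that misses $p_t$ visits either $z_t$ or a side node of stage $t$. Such a side node can be reached only from $p_{t-1}$, which requires $p_{t-3}$ to draw $a_{t-3}$. □

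For the rest of this section let $R=2\ln N$ and $\delta_k=Rk^{-3/4}$. Then

$$\frac Rk\le\delta_k,\qquad\frac1k\sum_{j<k}\delta_j\le4\delta_k. \tag{11}$$

**LEMMA 7.** *With probability $1-O(1/N)$, we have $\zeta(k)=O(1/N+\delta_k\ln N)$ for all $k$.*

*Proof.* We use $O(N)$ instances of Lemma 1, each of which fails with probability at most $N^{-2}$.

A lottery node in play always replies with its exit arc. So an entry in the history of $u$ is the exit arc whenever the corresponding $U_u^j$ is. Apply Lemma 1 to these independent indicators over all nodes of level $h$. It gives $k\sum_{u\text{ of level }h}e_u(k)\ge500k-R$ for all $k$. Thus, for $j\ge R$, the values $e_u(j)$ sum to at least $499$ in every level.

Let $u$ have level $h$. For $p_1$ to reply with $(p_1,u)$, three things are needed: $u$ draws its exit arc, no node of a higher level does, and $u$ wins the tie with the $Z$ other nodes of level $h$ that do. For $j\ge R$,

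$$\mathrm E_j\frac1{1+Z}=\int_0^1\mathrm E_j(1-v)^Z\,dv\le\int_0^1e^{-498v}\,dv\le\frac1{400}.$$

So this reply has conditional probability at most $e^{-499(L-h)}e_u(j)/400\le4^{h-L}e_u(j)/400$.

In any iteration, $u$ replies with its exit arc with conditional probability at most $2^{-h}+y_u(j)$. Allowing for the initial entries and for the iterations $j<R$, Lemma 1 gives

$$ky_u(k)\le4R+\frac{4^{h-L}}{200}\sum_{j<k}e_u(j),\qquad ke_u(k)\le2R+2\sum_{j<k}\bigl(2^{-h}+y_u(j)\bigr).$$

By (11) and simultaneous induction on $k$,

$$y_u(k)\le2^{h-2L}+5\delta_k,\qquad e_u(k)\le4\cdot2^{-h}+50\delta_k.$$

Since $\sum_uy_u\le1$,

$$\zeta(k)\le50\delta_k+4000\sum_{h=0}^L\bigl(2^{h-2L}+5\delta_k\bigr)=O(1/N+\delta_k\ln N).\qquad\square$$

Call a segment *regular* if each of its stages $s$ satisfies

$$x_s(k)=0\ \text{ for all }k\le\sqrt N,\qquad kx_s(k)\le2\sum_{j<k}r_s(j)+R\ \text{ for all }k. \tag{12}$$

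**LEMMA 8.** *Each segment is regular with probability $1-O(N^{-1/2})$. Every stage $s$ of a regular segment satisfies*

$$x_s(k)\le10/N+30\delta_k\quad\text{for all }k. \tag{13}$$

*Suppose that the conclusion of Lemma 7 holds, and that the segment of a gate $t>1$ and the preceding segment are both regular. Then*

$$x_t(k)=O(N^{-2}+\delta_k)\quad\text{for all }k. \tag{14}$$

*Proof.* The initial entry of each $p_s$ in the segment is optimal with probability at most $4/N$. As long as all $x_s$ in the segment vanish, Lemma 6 gives $r_s\le1/N$ for each of its at most five stages. A union bound and Lemma 1 prove the first assertion.

In a regular segment with gate $t$, we prove (13) and the sharper bound $x_t(k)\le4/N+3\delta_k$ together, by induction on $k$. For $j<k$ we have $x_{t+2}(j)\le10^{-3}$: this frequency is zero if $j\le\sqrt N$, and at most $10/N+30RN^{-3/8}$ otherwise. Lemma 6, (11) and (12) now give

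$$x_t(k)\le\frac2N+\frac2{1000}\left(\frac{10}N+120\delta_k\right)+\delta_k\le\frac4N+3\delta_k.$$

For $s\ne t$ they give $x_s(k)\le2(5/N+12\delta_k)+\delta_k$. This completes the induction.

Under the last hypotheses, $\eta_t(j)/N=O(N^{-2}+\delta_j)$ by Lemma 6, Lemma 7 and (13). Also

$$x_{t+1}(j)x_{t+2}(j)\le\min\{1,10/N+30\delta_j\}^2=O(N^{-2}+\delta_j).$$

Hence $r_t(j)=O(N^{-2}+\delta_j)$, and (14) follows from (11) and (12). □

**PROPOSITION 2.** *There are absolute constants $C_1\ge 1$ and $N_0$ with the following property. Let $S\ge4$, $N\ge N_0$ and $\theta=C_1^SN^{-\mu}$. There are deterministic numbers $\xi_k\ge0$ with $\sum_k\xi_k\le N^{-1/2}$ such that, on $G(S,N)$, with probability at least $1-N^{-1/5}$,*

$$q(k)\le4\theta^2+\xi_k\quad\text{for all }k\ge1. \tag{15}$$

*Proof.* Let $K_0=\lceil N^{3/2}\rceil$. Consider the following events:

(i) the conclusion of Lemma 7 holds;

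(ii) the first two segments (the only one, if $\gamma=0$) are regular, and at most $SN^{-1/4}$ segments are irregular;

(iii) $x_1(k)=0$ for all $k\le K_0$;

(iv) for all $k$, the node $p_1$ replies with $a_1$ at most $2\sum_{K_0\le j<k}Q(j)+R$ times in iterations $K_0,\dots,k-1$.

By Lemmas 7, 6 and 1, events (i) and (iv) fail with probability $O(1/N)$. By Lemma 8 and Markov's inequality, (ii) fails with probability $O(N^{-1/4})$.

For (iii), the initial entry of $p_1$ is $a_1$ with probability at most $4/N$. Until $a_1$ enters its history, $p_2$ and $p_3$ are out of play, so their histories consist of presampled uniform arcs. A first appearance of $a_1$ as the reply in iteration $j$ requires the two presampled arcs at the drawn positions to be $a_2$ and $a_3$. This has probability $N^{-2}$. Thus (iii) fails with probability at most $4/N+K_0N^{-2}$.

For $N\ge N_0$, all four events therefore hold with probability at least $1-N^{-1/5}$. Assume that they do. Note that $\delta_k\le1/N$ for $k\ge K_0$, and $\delta_k\le N^{-2}$ for $k\ge N^3$.

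Let $k\ge N^3$. Where they apply, (13) and (14) bound a factor of $Q(k)$ by $O(N^{-1})$ at a stage that is not a gate and by $O(N^{-2})$ at a gate. If every segment is regular, these exponents add up to $S-2+\gamma=\mu$. An irregular segment affects only its own stages and the next gate, so it reduces the sum by at most $8$. Since $N^{8N^{-1/4}}$ is bounded, we obtain $Q(k)\le C_1^SN^{-\mu}=\theta$ for an absolute constant $C_1$.

If $\gamma=0$, the same bound holds from $K_0$ on, because (14) is not needed. If $\gamma\ge1$, stages $2,\dots,6$ give $Q(k)\le(40/N)^5\le N^{-4}$ for $k\ge K_0$. In both cases

$$Q(k)\le\theta+N^{-4}\mathbf 1\{k<N^3\}\qquad(k\ge K_0).$$

Events (iii) and (iv) now give $x_1(k)\le2\theta+2R/k$ for all $k$. We have $q(k)=x_1(k)Q(k)$, and this vanishes for $k\le K_0$. Hence (15) holds with

$$\xi_k=\frac{2R\theta}k\mathbf 1\{k<R/\theta\}+N^{-4}\mathbf 1\{k<N^3\}.$$

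Take $N_0\ge C_1^4$. Since $\mu\ge S/2\ge2$, we then have $\theta\le N^{-\mu/2}\le1/N$. Consequently

$$\sum_k\xi_k\le2R\theta\bigl(1+\ln(R/\theta)\bigr)+1/N=O\bigl((\ln N)^2/N\bigr),$$

which is at most $N^{-1/2}$ for $N\ge N_0$. □

## 4. The Worst-Case Discovery Time

Propositions 1 and 2 give the main result, which contains (1).

**THEOREM 1.** *There is an absolute constant $c_0>0$ such that the following hold for all $S\ge4$ and $N\ge2$, with $\mu=\lfloor(4S-10)/3\rfloor$.*

*(a) On every admissible network,*

$$\Pr\bigl(X>\lambda\,10^{10S}N^{2\mu}\bigr)\le2e^{-\lambda}\quad(\lambda\ge1),\qquad \mathrm E X\le2\cdot10^{10S}N^{2\mu}.$$

*The same bounds hold for the first iteration in which the replies form the optimal path.*

*(b) On some admissible network with $O(NS)$ nodes, $\Pr(X>c_0^SN^{2\mu})\ge1/2$.*

*(c) On some admissible network, $\mathrm E X\ge N^{S-2}/4$.*

Part (b) is informative when $N$ is large. Part (c) shows that exponential growth in $S$ is unavoidable for every $N\ge2$.

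*Proof.* (a) Put $q_0=10^{-9S}N^{-2\mu}$, $R=\lambda+\ln(2SN)$, $K=\lceil10^{5S}N^\mu R\rceil$ and $J=\lceil\lambda/q_0\rceil$. Consider the event that, for every $k$ with $K\le k<K+J$, we have $q(k)\ge q_0$ and the optimal path is not drawn. By successive conditioning, its probability is at most $(1-q_0)^J\le e^{-\lambda}$. Proposition 1 therefore gives $\Pr(X\ge K+J)\le2e^{-\lambda}$.

Since $R\le3\lambda SN$, we have $K+J\le\lambda10^{10S}N^{2\mu}$. This proves the tail bound, and integration gives the bound on the mean. When the optimal path is drawn, uniqueness forces each $p_s$ to reply with $a_s$, which proves the last assertion.

(b) Let $N\ge N_0$ and use $G(S,N)$. The value $q(k)$ is determined before iteration $k$. So the probability that $q(k)\le4\theta^2+\xi_k$ and the optimal path is drawn in iteration $k$ is at most $4\theta^2+\xi_k$. By Proposition 2,

$$\Pr(X\le K)\le N^{-1/5}+N^{-1/2}+4K\theta^2.$$

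This is at most $1/2$ for $K=\theta^{-2}/16$, so any $c_0\le1/(2C_1^2)$ works. If also $c_0\le N_0^{-3}$, then $c_0^SN^{2\mu}<1$ for $N<N_0$, because $2\mu<3S$. The claim is then trivial for those $N$.

(c) Let all $a_s$ cost $0$. Give $p_1$ one further arc, which begins a separate path to $p_{S+1}$ of total cost $1/2$. For $2\le s\le S-1$, give $p_s$ a further $N-1$ arcs of cost $1$, each continued to $p_{S+1}$ by a separate chain of cost $0$.

With probability $1/2$, the initial entry of $p_1$ is not $a_1$. In that case $p_2,\dots,p_{S-1}$ stay out of play at least until they all draw optimally in the same iteration. The presampling argument used for event (iii) gives

$$\Pr(X>K)\ge\tfrac12\bigl(1-KN^{-(S-2)}\bigr).$$

Summing over $0\le K\le N^{S-2}$ proves the claim. □

The same exponent governs how often the optimal path is drawn in the long run.

**COROLLARY 1.** *Let $\Phi_k$ be the fraction of the first $k$ iterations in which the optimal path is drawn. On every admissible network with $S\ge4$, almost surely $\liminf_k\Phi_k\ge10^{-9S}N^{-2\mu}$. On $G(S,N)$ with $N\ge N_0$, with probability at least $1-N^{-1/5}$, we have $\limsup_k\Phi_k\le4C_1^{2S}N^{-2\mu}$.*

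*Proof.* By the strong law for bounded martingale differences, $\Phi_k-\frac1k\sum_{j\le k}q(j)\to0$ almost surely. Apply Proposition 1 with $R\to\infty$, and Proposition 2. □

An implementation may find the optimal path before drawing it, since Step 2 evaluates every path obtained by changing the action of one node in play. Define the *incumbent* as the best path drawn or evaluated in this way so far, and let $Y$ be the first iteration in which it is optimal. Keeping an incumbent does not change the leading term $8S/3$ of the exponent.

**COROLLARY 2.** *The bounds of Theorem 1(a) hold for $Y$. Conversely, there is an absolute constant $c_1>0$ such that, for all $S\ge16$ and $N\ge2$, some admissible network with $O(NS)$ nodes satisfies*

$$\Pr\bigl(Y>c_1^SN^{8S/3-22\sqrt S}\bigr)\ge1/2.$$

*Proof.* The first claim follows from $Y\le X$. For the second, we may assume that $N$ exceeds a large absolute constant, as in the proof of Theorem 1(b).

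Let $S_0=\lfloor\sqrt S\rfloor$ and $M=\lfloor S/S_0\rfloor\ge4$. Join $M$ copies of $G(S_0,N)$ in series, identifying the last node of each with the first node of the next. Append a chain of single arcs to reach $S$ decision stages. Every path passes through all the junctions, so each copy runs the algorithm independently.

Let $\theta$ and $\xi_k$ refer to $G(S_0,N)$. By Markov's inequality, with probability at least $1-N^{-1/10}$, at most $MN^{-1/10}$ copies ever violate (15). Put $D=M-1-\lfloor MN^{-1/10}\rfloor$, so that $D\ge M/2$.

The optimal path can be evaluated in iteration $k$ only if at least $M-1$ copies draw their optimal paths. If at most $MN^{-1/10}$ copies violate (15) at time $k$, this has conditional probability at most

$$M(4\theta^2+\xi_k)^D\le M(8\theta^2)^D+M(2\xi_k)^D.$$

Hence

$$\Pr(Y\le K)\le N^{-1/10}+M(2N^{-1/2})^{M/2}+KM(8\theta^2)^D.$$

For large $N$, uniformly in $M$, this is at most $1/2$ when

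$$K=\frac{(8\theta^2)^{-D}}{4M}\ge\frac{N^{2\mu(S_0)D}}{4M\,8^M\,C_1^{2S}}.$$

We have $8S_0/3-8\le2\mu(S_0)\le3S_0$, $(M-1)S_0\ge S-2\sqrt S$ and $M\le2\sqrt S$. Therefore

$$2\mu(S_0)D\ge8S/3-22\sqrt S-3SN^{-1/10}.$$

Since $N^{3N^{-1/10}}$ is bounded, the claim follows. □

## 5. Conclusion and Future Work

On staged networks with a unique optimal path and no parallel arcs, parameter-free SFP draws that path after a waiting time with an exponential tail. For each $S\ge4$, the worst-case mean has order $N^{2\lfloor(4S-10)/3\rfloor}$, with constants at most exponential in $S$. Such a network has at most $N^{S-1}$ paths. For large $N$ and $S$, the worst case is thus roughly the $8/3$ power of this bound on exhaustive enumeration.

We have not determined the best factor $e^{O(S)}$, which matters when $N$ is small. Lemma 2 uses uniqueness of the optimal path, and Lemma 4 uses the absence of parallel arcs; we do not settle the exponent without these assumptions. Finally, our bounds concern exact optimality in the worst case. It remains open to explain the fast discovery of good paths that Dolinskaya et al. (2014) observed in maritime navigation.
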